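# Implicit Regularization in the Razin–Cohen Problem Almost Never Drives Norms to Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen exhibited a $2\times2$ matrix completion problem on which gradient flow over a deep matrix factorization can send every norm to infinity. Their argument needs an exactly balanced initialization. We determine what remains of the phenomenon without it. First, at every depth and width, divergence has probability zero under any initialization with a density. Second, if a divergent initialization is generically perturbed to have unbalancedness of order $\epsilon$, the unobserved entry ends at size $(2+o(1))\sqrt{\ln(1/\epsilon)}$ for depth 2, and at an explicit multiple of $\epsilon^{-L(L-2)/(2L+4)}$ for depth $L\ge3$. Third, divergence survives in expectation. With square factors, depth at least 6 and Gaussian initialization of any scale, the expected test error tends to infinity, even if the ground truth is the all-ones matrix.

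## 1 Introduction

Overparameterized models can fit their data in many ways, and the optimizer chooses among them. Matrix factorization is the usual model for studying this choice. Gunasekar et al. [8] conjectured that it favors small nuclear norm, and Arora et al. [3] argued that no norm describes it. Razin and Cohen [16] then found a problem on which fitting the observations drives *all* norms to infinity.

Their mechanism is topological. If the factors are balanced, the determinant of their product keeps its sign, and every solution of their problem has determinant $-1$. A trajectory with positive determinant can therefore approach the solutions only at infinity.

Independently initialized layers are never exactly balanced. For unbalancedness $\epsilon$, Theorem 3 of [16] shows that either the phenomenon persists for a specified time, or norms reach order $(\ln\frac1\epsilon)^{1/3}$ at depth 2 and $\epsilon^{-L/(128L-64)}$ at depth $L\ge3$. No upper bound is given.

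**Question.** *Without balancedness, can these norms still diverge with positive probability? If not, how large do they become?*

We show that they cannot (Theorem 1), and we find their asymptotic size, including the leading constant (Theorem 2). The exponent $1/3$ becomes $1/2$ at depth 2, the exponent $3/320$ becomes $3/10$ at depth 3, and $1/112$ becomes $2/3$ at depth 4. None of these can be improved. This proves the exponential gap between depths 2 and 3 that [16] suggested by comparing two lower bounds.

We also find a form of divergence that needs neither balancedness, small initialization, nor special observed values. In deep factorizations the final norm has a power-law tail, and from depth 6 onward its second moment is infinite (Theorem 3).

Section 2 discusses prior work and Section 3 defines the model. Section 4 states the results, Section 5 concludes, and Appendix A contains the complete proofs.

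## 2 Related work

Li, Luo and Lyu [12] related vanishing initialization to greedy low-rank learning and refuted the nuclear norm conjecture. Here the initialization scale is fixed.

The differences between Gram matrices of adjacent layers are conserved [2, 6]. Suitable spectral conditions on them force exponential convergence, both at depth 2 [13, 19] and beyond [1, 14]. In particular, the theorem of Zhang and Peyré [19] gives our Theorem 1 at depth 2 if the hidden layer is wide enough (width 4 suffices). Such conditions fail on open sets of initializations, already at depth 2 and width 2. Almost-everywhere results for deep linear networks [4] use full-rank data to obtain boundedness, and strict saddle avoidance [11] concerns finite critical points. Lau [10] proves divergence from open sets for certain nonlinear networks, so Theorem 1 is not a general property of neural networks.

Our proofs use Fenichel's slow manifolds [7, 9] and a length bound of D'Acunto and Kurdyka [5]. The volume argument is in the spirit of Poincaré recurrence and Rantzer's density criterion [15]. The slow passage of a scalar deep network through the origin is familiar from [17, 18]. What we add is a reduction of the dynamics at infinity to such a network, accurate enough to preserve volume over infinite time.

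## 3 Deep matrix factorization

Fix $L\ge2$ and widths $d_l\ge2$, with $d_0=d_L=2$. The factorization is *square* if every $d_l$ equals 2. For $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, write
$$W=W_L\cdots W_1=\begin{pmatrix}x&f\\ g&w\end{pmatrix},\qquad \phi(\theta)=\tfrac12\big[(f-z)^2+(g-z')^2+(w-b)^2\big].$$
The observations $z,z',b$ are arbitrary, subject to $zz'\ne0$. This is the family in Theorem 2 of [16]. Its main example, which we call the *basic problem*, is $z=z'=1$, $b=0$.

We study the gradient flow $\dot\theta=-\nabla\phi(\theta)$. It exists for all $t\ge0$, and bounded trajectories converge. We write $x_\infty=\lim x(t)$. Along a trajectory, every norm or quasi-norm of $W$ lies between $c|x|-C$ and $C(1+|x|)$, so it suffices to follow $x$.

The gradient field of any function of $W$ conserves the matrices
$$D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\qquad 1\le l<L.$$
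The *unbalancedness* of $\theta$ is the largest nuclear norm of a $D_l$, and $\theta$ is *balanced* if this is zero.

In the basic problem, the identities $\nabla_W\phi\,W^\top=0=W^\top\nabla_W\phi$ show that critical points have $f,g\in\{0,1\}$ and $w=0$. Hence a critical point with $\phi<\frac12$ is an exact solution. By the determinant argument of [16], every balanced initialization with $\det W>0$ and $\phi<\frac12$ has an unbounded trajectory.

## 4 Without balancedness, norms are finite but can be large

### 4.1 Divergence has probability zero

**Theorem 1.** *For every depth, all widths, and all observations with $zz'\neq0$, the initializations with unbounded trajectory form a set of Lebesgue measure zero.*

*Proof sketch (complete proof in Subappendix A.4).* For large $x$, the network splits into a rank-one part with weights of size $\rho=x^{1/L}$ and a bounded network computing the Schur complement $S=w-fg/x$. After removing two fast variables and changing time, the bounded network follows $-\nabla S$, while $\rho^{L+2}$ grows linearly. Since $S$ is multilinear, its gradient flow preserves volume. Divergence would confine the bounded network near the critical set of $S$ for much of the time, and that set has no volume. ∎

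Thus, in the basic problem, almost every trajectory whose loss falls below $\frac12$ converges to an exact solution, whatever the initial sign of the determinant.

### 4.2 Unbalancedness determines the final norm

Consider the basic problem with a square factorization. Let $\theta^0$ be any balanced initialization with $\det W>0$ and unbounded trajectory. We will see that the direction of $W_l(t)\cdots W_1(t)e_1$ converges along this trajectory. Let $n_l^*$ be a unit vector orthogonal to the limit.

**Theorem 2.** *(i) There are $c>0$ and a neighborhood of $\theta^0$ such that, for small $\epsilon$, every initialization in it with unbalancedness at most $\epsilon$ satisfies*
$$\liminf_{t\to\infty}|x(t)|\ge\begin{cases}c\sqrt{\ln(1/\epsilon)},&L=2,\\ c\,\epsilon^{-\frac{L(L-2)}{2(L+2)}},&L\ge3.\end{cases}$$

*(ii) Let $\theta^\epsilon\to\theta^0$ with $D_l(\theta^\epsilon)=\epsilon\Delta_l+o(\epsilon)$. Define $\gamma_1,\dots,\gamma_L$ by $\gamma_{l+1}-\gamma_l=n_l^{*\top}\Delta_ln_l^*$ and $\min_l\gamma_l=0$. Suppose the minimum is attained at a single index $l_*$. Then for small $\epsilon$ the flow from $\theta^\epsilon$ converges to an exact solution, and as $\epsilon\to0$,*
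$$|x_\infty|\sim\begin{cases}2\sqrt{\ln(1/\epsilon)},&L=2,\\ \big((L+2)J\big)^{\frac L{L+2}}\,\epsilon^{-\frac{L(L-2)}{2(L+2)}},&L\ge3,\end{cases}\qquad J=\int_{-\infty}^\infty\prod_{l\ne l_*}(\sigma^2+\gamma_l)^{-1/2}\,d\sigma .$$

*Proof sketch (complete proof in Subappendix A.5).* The bounded network is a product of scalars $s_l$ with $s_l^2\approx s_{l_*}^2+\epsilon\gamma_l$. Training ends once $s_{l_*}$ has passed through zero and become sufficiently negative. The duration of this passage determines $\rho^{L+2}$. ∎

The map $\theta\mapsto(D_l)_l$ is a submersion when the layers are invertible. Part (ii) therefore applies to $\theta^0+\epsilon E$ for almost every direction $E$.

### 4.3 Depth creates heavy tails

**Theorem 3.** *Consider a square factorization of depth $L\ge5$ and any observations with $zz'\ne0$. Let $\kappa=\frac{L+2}{L-2}$. There is a bounded open set $U$ of initializations, almost all of which lead to exact solutions, such that for all large $Q$,*
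$$cQ^{-\kappa}\le\operatorname{vol}\{\theta\in U:|x_\infty|>Q\}\le CQ^{-\kappa}.$$

*Proof sketch (complete proof in Subappendix A.6).* If the $L$ scalars $s_l$ have size $R^{-\kappa}$, they stall long enough for $\rho$ to reach $R$. Volume preservation turns this into a set of initializations of volume about $R^{-\kappa L}$. It also gives the matching upper bound. ∎

**Corollary 1.** *In the setting of Theorem 3, let the weights be independent Gaussians with any positive variances. Then $x_\infty$ is almost surely finite, but $\mathbb E\|W(t)\|^p\to\infty$ for every norm or quasi-norm and every $p\ge\kappa$. For $L\ge6$, the expected test error $\mathbb E(x(t)-x^*)^2$ tends to infinity for every ground truth value $x^*$.*

*Proof.* Finiteness is Theorem 1. The density is bounded below on $U$, so $\mathbb E|x_\infty|^p=\infty$. Apply Fatou's lemma, and note that $\kappa\le2$ when $L\ge6$. ∎

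For $z=z'=b=1$, the completion $x=1$ minimizes both rank and nuclear norm. The large norms in Corollary 1 thus need not come with any reduction in rank.

## 5 Summary

In the $2\times2$ problems of [16], divergence cannot be extended to any initialization with a density. It is replaced by an exact law in the unbalancedness and, for deep square factorizations, by a heavy tail. Two questions remain open. We have not shown that Theorem 1 holds for all matrix completion problems. Also, the upper bound in Theorem 3 concerns $U$ only, so the full Gaussian tail could be heavier.

## References

1. S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
2. S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML 2018.
3. S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS 2019.
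4. B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. Inf. Inference, 2022.
5. D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. Ann. Polon. Math. 127, 2021.
6. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.
7. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations 31, 1979.
8. S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS 2017.
9. C. Jones. Geometric singular perturbation theory. Lecture Notes in Math. 1609, 1995.
10. S.-C. Lau. Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491.
11. J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.
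12. Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization. ICLR 2021.
13. H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
14. H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML 2023.
15. A. Rantzer. A dual to Lyapunov's stability theorem. Systems Control Lett. 42, 2001.
16. N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS 2020; arXiv:2005.06398.
17. A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.
18. O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT 2019.
19. S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

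## A Deferred proofs

### A.1 Notations

Orthogonal changes of basis in the hidden layers commute with the flow. Negating a row of $W_L$ or a column of $W_1$ only changes signs of the observations. When studying large $|x|$, we may therefore assume $x,z,z'>0$. Put
$$\rho=x^{1/L},\quad \zeta=1/\rho,\quad u=f/x,\quad v=g/x,\quad S=w-fg/x,\quad r=w-b.$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $X(F)$ for the derivative of $F$ along a vector field $X$. Fix $K$, and consider trajectories with $\phi\le K$ and $|D_l|\le K$. Constants $c,C$ may depend on $K$, the architecture and the observations.

### A.2 Two known results

**Fact 1** ([5]). *An arc of a gradient trajectory of a polynomial that lies in a ball of radius $R$ has length at most $CR$. Here $C$ depends only on the dimension and degree.*

**Fact 2** ([7, Theorem 9.1]; see also [9]). *Consider a smooth system*
$$dY/d\hat t=\eta F(Y,\lambda,\eta),\qquad d\lambda/d\hat t=-\lambda+\eta H(Y,\lambda,\eta),$$
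*with $Y$ in a neighborhood of a product of closed balls $\mathcal Y$. For some $\delta>0$ and all small $\eta$, there are maps $\bar\lambda(Y,\eta)=O(\eta)$ and $\pi(Y,\lambda,\eta)=Y+O(\eta)$, defined for $Y$ near $\mathcal Y$ and $|\lambda|\le\delta$, and jointly of any prescribed finite smoothness, with the following properties.*

- *The graph $\mathcal M$ of $\bar\lambda$ is locally invariant, and $\pi(Y,\bar\lambda(Y,\eta),\eta)=Y$.*
- *For a solution $(Y,\lambda)$, let $\bar Y$ be the solution on $\mathcal M$ starting at $\pi(Y(0),\lambda(0),\eta)$. As long as $\bar Y\in\mathcal Y$, we have $|Y-\bar Y|\le C\eta e^{-\hat t/2}$ and $|\lambda-\bar\lambda(\bar Y,\eta)|\le Ce^{-\hat t/2}$.*

We call $\bar Y$ the *base* of the solution. For small $\eta$, the map $\pi$ is a submersion.

### A.3 Useful lemmas

#### A.3.1 Coordinates at infinity

Let $p_l=W_l\cdots W_1e_1$ and $q_l=(W_L\cdots W_{l+1})^\top e_1$, so that $q_l\cdot p_l=x$. For $0<l<L$, define $\vartheta_l,m_l\in\mathbb R^{d_l-1}$ by
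$$O_l=\exp\begin{pmatrix}0&-\vartheta_l^\top\\ \vartheta_l&0\end{pmatrix},\qquad \frac{p_l}{|p_l|}=O_le_1,\qquad q_l\parallel O_l\binom1{m_l}.$$
We use this chart near $|\vartheta|\le1$. Any given point has $\vartheta=0$ after rotating the hidden layers. Set
$$G_0=\begin{pmatrix}1&-u\\0&1\end{pmatrix},\qquad G_l=O_l\begin{pmatrix}1&-m_l^\top\\0&I\end{pmatrix},\qquad G_L=\begin{pmatrix}1&0\\v&1\end{pmatrix}.$$
The first column of $G_l$ is parallel to $p_l$, and the others span $q_l^\perp$. Since $W_l$ maps $p_{l-1}$ to $p_l$ and $q_{l-1}^\perp$ into $q_l^\perp$,
$$W_l=G_l\Lambda_lG_{l-1}^{-1},\qquad \Lambda_l=\operatorname{diag}(a_l,s_l),\qquad x=a_L\cdots a_1,\qquad S=s_L\cdots s_1.\tag{1}$$
Here $a_l>0$ and $s_l\in\mathbb R^{(d_l-1)\times(d_{l-1}-1)}$. Finally, write $m_l=\zeta^2h_l$ and $a_l=\rho\exp(\zeta^2k_l)$, with $\sum k_l=0$. Then $(\zeta,f,g,s,\vartheta,h,k)$ are analytic coordinates for $\theta$.

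**Lemma 1.** *If $\phi,|D_l|\le K+1$, then $|\theta|\le C(1+|x|^{1/L})$. If also $x\ge C$, then $|s|,|h|,|k|\le C$.*

*Proof.* For a unit vector $y_0$, let $y_l=W_ly_{l-1}$ and $\omega_l=|y_l|/|y_{l-1}|$. From $|y_l|^2=y_{l-1}\cdot W_l^\top y_l$ we get $|W_l^\top y_l|\ge\omega_l|y_l|$. Hence $\omega_{l+1}^2\ge\omega_l^2-C$ while $y_l\ne0$, and so
$$|W_1y_0|^2\le|Wy_0|^{2/L}+C.$$
Taking $y_0=e_2$ gives $\sigma_2(W_1)\le|W_1e_2|\le C$. Taking the top singular vector gives $\sigma_1(W_1)^2\le|x|^{2/L}+C$. By Weyl's inequality, corresponding squared singular values of adjacent layers differ by at most $C$. Together with $|x|\le\prod\sigma_1(W_l)$, this gives
$$\sigma_1(W_l)^2=|x|^{2/L}+O(1),\qquad \sigma_2(W_l)\le C.$$

Now let $x$ be large. The spectral gap is of order $\rho^2$, so the top left singular direction of $W_l$ is within angle $O(\rho^{-2})$ of the top right singular direction of $W_{l+1}$. The vector $e_1$ is within $O(\rho^{-1})$ of the top right direction of $W_1$. Applying a layer multiplies the tangent of the angle to its top direction by $O(\rho^{-1})$.

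Thus $p_l$, and symmetrically $q_l$, is within $O(\rho^{-2})$ of the top directions for $0<l<L$. This gives $m_l=O(\rho^{-2})$ and $a_l^2=\rho^2+O(1)$. Each $q_{l-1}$, including $q_0$, is within $O(\rho^{-1})$ of the top right direction of $W_l$. So $W_l$ is bounded on $q_{l-1}^\perp$, which bounds $s_l$. ∎

Call a function *regular* if it is analytic in these coordinates, including at $\zeta=0$. We write $O(\zeta^j)$ for $\zeta^j$ times a regular function. An expression such as $(s)$ denotes the ideal generated by the entries of $s$, that is, their linear combinations with regular coefficients.

Let $\chi_l=O_l^\top D_lO_le_1$. Multiplying out (1) gives
$$\begin{aligned}\chi_l&=\big(\,2(k_{l+1}-k_l)+O(\zeta),\ \ (1+O(\zeta^2))h_l+\zeta\,(s)\,\big),\\ (O_l^\top D_lO_l)_{22}&=s_{l+1}^\top s_{l+1}-s_ls_l^\top+\zeta^2(s,h)^2.\end{aligned}\tag{2}$$
On bounded sets and for small $\zeta$, we may therefore use $\chi$ as a coordinate in place of $(h,k)$. Put $y=(s,\vartheta,\chi)$.

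Let $\alpha_l=(s_L\cdots s_{l+1})^\top$ and $\beta_l=s_{l-1}\cdots s_1$, with $\alpha_L=\beta_1=1$. The gradient $\partial S$ of the polynomial $S(s)$ has blocks $\alpha_l\beta_l^\top$. Its entries generate the ideal
$$\mathcal I=\sum\nolimits_l(\alpha_l)(\beta_l).$$
With $\nabla$ the Euclidean gradient in $\theta$, define
$$X_x=\zeta^{L-1}\nabla x,\qquad X_u=\rho\nabla u,\qquad X_v=\rho\nabla v,\qquad X_S=\nabla S.$$
Note that $X(\rho)=X\cdot X_x/L$ for every field $X$.

**Lemma 2.** *(a) We have $|X_x|^2=L+O(\zeta^2)$, $|X_u|^2,|X_v|^2=1+O(\zeta^2)$ and $|X_S|^2\in|\partial S|^2+\zeta^2\mathcal I^2$. Distinct fields have inner product $O(\zeta^2)$. Moreover,*
$$X_u\cdot X_v,\ X_x\cdot X_S\in\zeta^4\mathcal I,\qquad X_u\cdot X_S\in\zeta^2\sum(\alpha_l)(\beta_l)^2,\qquad X_v\cdot X_S\in\zeta^2\sum(\alpha_l)^2(\beta_l).$$

*(b) For each of the four fields,*
$$X(s_l)=P_l-\Theta_ls_l+s_l\Theta_{l-1},\qquad\Theta_0=\Theta_L=0.$$
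*Here $\Theta_l$, $X(\vartheta)$ and $X(\chi)$ are $O(\zeta^2)$, and for $X_S$ they lie in $\zeta^2\mathcal I$. The term $P_l$ is $O(\zeta^4)$ for $X_x$, lies in $\zeta^2(\beta_l)$ for $X_u$, and lies in $\zeta^2(\alpha_l)$ for $X_v$. For $X_S$ it equals $(I+O(\zeta^2))\alpha_l\beta_l^\top(I+O(\zeta^2))$.*

*Proof.* Let $N_l=G_l^{-1}dW_lG_{l-1}$ and $\Omega_l=G_l^{-1}dG_l$. By (1),
$$N_l=d\Lambda_l+\Omega_l\Lambda_l-\Lambda_l\Omega_{l-1},\qquad \begin{pmatrix}dx&x\,du\\x\,dv&dS\end{pmatrix}=\sum_l\Lambda_L\cdots\Lambda_{l+1}N_l\Lambda_{l-1}\cdots\Lambda_1.$$
So the $l$-th component of each field is $G_l^{-\top}B_lG_{l-1}^\top$, where $B_l$ has one nonzero block:

| Field | Block | Value |
|---|---|---|
| $X_x$ | 11 | $\rho/a_l$ |
| $X_u$ | 12 | $\rho\,\beta_l^\top/(a_l\cdots a_1)$ |
| $X_v$ | 21 | $\rho\,\alpha_l/(a_L\cdots a_l)$ |
| $X_S$ | 22 | $\alpha_l\beta_l^\top$ |

Along the field, $N_l=\Gamma_l^{-1}B_l\Gamma_{l-1}$, where $\Gamma_l=G_l^\top G_l=I+O(\zeta^2)$. The inner product of two fields is $\sum_l\langle B_l',\Gamma_l^{-1}B_l\Gamma_{l-1}\rangle$, which gives (a).

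For $l<L$ we have
$$a_l(\Omega_l)_{21}-s_l(\Omega_{l-1})_{21}=(N_l)_{21}=O(\zeta).$$
Since $(\Omega_0)_{21}=0$, induction gives $(\Omega_l)_{21}=O(\zeta^2)$. This block equals $(O_l^\top dO_l)_{21}$, an invertible linear function of $d\vartheta_l$. Both $\Theta_l=(\Omega_l)_{22}$ and $X(\chi_l)$ are linear in $X(\vartheta_l)$ with regular coefficients, the latter because $X(D_l)=0$. Take $P_l=(N_l)_{22}$. For $X_S$, all these quantities are linear in $\partial S$. ∎

#### A.3.2 The slow manifold

Put $X_f=\zeta^{L-1}\nabla f=X_u+uX_x$ and $X_g=\zeta^{L-1}\nabla g=X_v+vX_x$. Since $dw=v\,df+u\,dg-uv\,dx+dS$,
$$\dot\theta=r\big(fg\zeta^{L+1}X_x-X_S\big)-\rho^{L-1}(E_1X_f+E_2X_g),\tag{3}$$
where $E=(f-z+rv,\ g-z'+ru)$. For $r\ne0$, let $\lambda=\rho^{L-1}E/r$. Then
$$\dot\theta=rV,\qquad V=\nu X_x-X_S-\lambda_1X_u-\lambda_2X_v,\qquad \nu=fg\zeta^{L+1}-\lambda_1u-\lambda_2v.$$

The equations $E=r\zeta^{L-1}\lambda$ and $r=fg\zeta^L+S-b$ determine $(f,g)$ analytically from $(\zeta,s,\lambda)$, even where $r=0$. We use $\lambda$ in place of $(f,g)$. This is a change of coordinates where $r\ne0$ and $\zeta>0$, and points with $r=0$ represent exact solutions.

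Differentiating $\lambda_1$ gives
$$\zeta^{2L-2}\dot\lambda_1=X_f\cdot V+r\zeta^LX_v\cdot V+(g\zeta^{2L-1}-\zeta^{2L-2}\lambda_1)V(r)+(L-1)r\zeta^{2L-1}\lambda_1V(\rho),\tag{4}$$
where
$$V(r)=\big(\zeta gX_f+\zeta fX_g-fg\zeta^{L+1}X_x+X_S\big)\cdot V.$$
By Lemma 2, the right side of (4) is $-\lambda_1+O(\zeta^2)$. The equation for $\lambda_2$ is symmetric.

For large $\rho_0$, Fact 2 therefore applies with
$$\eta=1/\rho_0,\qquad Y=(\rho_0\zeta,\,y),\qquad d\hat t=\rho^{2L-2}dt.$$
Take $\mathcal Y=\{|\rho_0\zeta|\le1,\ |\vartheta|\le1,\ |s|,|\chi|\le K'\}$, with $K'$ strictly larger than the bounds supplied by Lemma 1 and $|D_l|\le K+1$.

On $\mathcal M$, *regular* will mean sufficiently many times differentiable in $Y$, with bounds independent of $\rho_0$. Define
$$\mathcal E=\zeta^2\mathcal I+O(\zeta^{L+3}),\qquad d\mu=\rho^{L+1}\,d\rho\,dy.$$

**Lemma 3.** *On $\mathcal M$ we have $\lambda\in\mathcal E$, and*
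$$V(\rho)\in zz'\zeta^{L+1}+\mathcal E,\qquad V(\vartheta),V(\chi)\in\mathcal E,\tag{5}$$
$$V(s)\in-\partial S+\zeta^2\mathcal I+\zeta^{L+3}(s)+O(\zeta^{L+5}),\tag{6}$$
$$V(S)\in-|\partial S|^2+\zeta^2\mathcal I^2+\zeta^{L+5}\mathcal I,\tag{7}$$
$$\operatorname{div}_\mu V\in\mathcal E.\tag{8}$$

*Proof.* On $\mathcal M$, the left side of (4) equals
$$\zeta^{2L-2}r\big(V(y)\cdot\partial_y\bar\lambda_1+V(\rho)\,\partial_\rho\bar\lambda_1\big).$$
This is $O(\zeta^2)$, so $\lambda=O(\zeta^2)$. Consequently $f-z$ and $g-z'$ are $O(\zeta^L)$, and
$$\nu=O(\zeta^{L+1}),\quad V(y)\in\mathcal I+O(\zeta^4),\quad V(\rho)\in\zeta^2\mathcal I+O(\zeta^3),\quad V(r)\in\mathcal I+O(\zeta^3).$$

Let $\mathcal F=\zeta^{L+1}\mathcal I+O(\zeta^{L+3})$, and substitute these estimates back into (4). The left side, the last two terms, and $uX_x\cdot V$ all lie in $\mathcal F$. What remains is
$$|X_u|^2\lambda_1+(X_u\cdot X_v)\lambda_2\in-X_u\cdot X_S+\zeta^L(\lambda)+\mathcal F.$$
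Together with its counterpart for $\lambda_2$, this gives first $\lambda\in\mathcal E$, and then
$$\lambda_1\in\zeta^2\sum\nolimits_l(\alpha_l)(\beta_l)^2+\zeta^2\mathcal I^2+\mathcal F.\tag{9}$$
Now (5)–(7) follow from Lemma 2.

For (8), the leading term of $\rho^{L+1}V(\rho)$ is constant, and differentiation in $\rho,\vartheta,\chi$ preserves $\mathcal E$. Only the divergence in $s$ remains.

Call $s_l\mapsto-\Theta_ls_l+s_l\Theta_{l-1}$, with $\Theta_0=\Theta_L=0$, a *gauge field*. It differentiates $\alpha_l^\top$ to $\alpha_l^\top\Theta_l$ and $\beta_l$ to $-\Theta_{l-1}\beta_l$. It therefore preserves $(\alpha_l)$, $(\beta_l)$ and $\mathcal I$. We treat the terms of $V$ in turn.

- The term $\nu X_x(s)$ is $O(\zeta^{L+3})$, and so is its divergence.
- In $X_S(s_l)$, the product $\alpha_l\beta_l^\top$ does not depend on $s_l$. So $P_l$ contributes an element of $\zeta^2\mathcal I$. The rest is a combination of gauge fields having constant $\Theta$, with coefficients in $\zeta^2\mathcal I$. Its divergence is again in $\zeta^2\mathcal I$.
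- For $\lambda_1X_u(s)$, since $\lambda_1\in\mathcal E$, it suffices to differentiate (9) along $X_u(s)\cdot\partial_s$. This field is $O(\zeta^2)$, so it maps $\zeta^2\mathcal I^2+\mathcal F$ into $\mathcal E$. A term of $(\alpha_l)(\beta_l)^2$ stays in $\mathcal I$ if the derivative falls on its coefficient or on a factor $\beta_l$, or if the gauge part acts. Otherwise $P_j\cdot\partial_{s_j}$ acts on $\alpha_l$ for some $j>l$. Then $\partial_{s_j}\alpha_l\in(\alpha_j)$ and $P_j\in(\beta_j)$, so the result is in $\mathcal I$ as well.

The term $\lambda_2X_v(s)$ is symmetric. ∎

#### A.3.3 Motion and volume

From now on $\rho_0$ is sufficiently large. Call a point of $\mathcal M$ *admissible* if $2\rho_0\le\rho\le7\rho_0$, $|\vartheta|\le\frac12$ and $\phi,|D_l|\le K+1$. Since $\dot r=rV(r)$, the sign of $r$ is preserved.

**Lemma 4.** *Consider a trajectory from an admissible point.*

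*(a) If $r\le0$, it stays in $\mathcal Y$ with $\rho\le8\rho_0$, unless and until $\rho$ falls to $\rho_0$.*

*(b) If $r>0$, it stays in $\mathcal Y$ forever, and $\rho$ never falls more than 1 below an earlier value. With $\tau=\int_0^tr\,dt'$,*
$$\int_t^\infty\zeta^2|\dot\theta|\,dt'\le\frac C{\rho(t)},\qquad \rho^{L+2}=\rho(0)^{L+2}+(L+2)zz'\tau+O(\rho^L).\tag{10}$$
*In particular $\vartheta$ converges. If the trajectory is bounded, its limit is an exact solution.*

*Proof.* The block forms in Lemma 2 give $|V|\ge c(\zeta^{L+1}+|\partial S|)$. Hence $r$ times any of the $\mathcal E$-terms in Lemma 3 is bounded by $C\zeta^2|\dot\theta|$. By Fact 1 and Lemma 1, an arc on which $\rho\in[R/10,10R]$ has length at most $CR$. On it, $\int\zeta^2|\dot\theta|\le C/R$. Lemma 1 also prevents exit from $\mathcal Y$ through $s$ or $\chi$.

If $r\le0$, then $\dot\rho\le C\zeta^2|\dot\theta|$ by (5), and $\vartheta$ moves by at most $C/\rho_0$. This proves (a).

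If $r>0$, then $\dot\rho\ge-C\zeta^2|\dot\theta|$, so $\rho$ falls at most $C/R$ below a running maximum $R$. Summing over dyadic ranges of the running maximum gives the first estimate in (10), which keeps $\vartheta$ in the chart. The same summation, applied to
$$\tfrac d{dt}\rho^{L+2}=(L+2)zz'r+O(\rho^{L-1}|\dot\theta|),$$
gives the second. At a finite limit $rV=0$ and $V\ne0$, so $r=0$. ∎

Thus, for large $R$, a trajectory as in (b) that reaches $\rho=2R$ has a *window*: a $\tau$-interval of length comparable to $R^{L+2}$ on which $\rho\in[R,2R]$.

Let $\Phi_\tau$ be the flow of $V$ on $\mathcal M\cap\{r>0\}$, applied only where it is defined. By (8) and (10), its Jacobian with respect to $\mu$ lies in $[\frac12,2]$ at admissible points, for all $\tau\ge0$.

**Lemma 5.** *Let $Z$ be a measurable set of admissible points with $r>0$. If every trajectory from $Z$ spends $\tau$-time at least $T$ in a measurable set $\Sigma$, then $T\mu(Z)\le C\rho_0^{L+2}\mu(\Sigma)$.*

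*Proof.* The Jacobian bound gives
$$T\mu(Z)\le2\int_0^\infty\mu(\Sigma\cap\Phi_\tau Z)\,d\tau.$$
If a point lies in both $\Phi_\tau Z$ and $\Phi_{\tau'}Z$, then some trajectory goes from $Z$ to $Z$ in time $|\tau-\tau'|$. By (10), this time is at most $C\rho_0^{L+2}$. Apply Fubini's theorem. ∎

**Lemma 6.** *Suppose a trajectory has $x(0)<(4\rho_0)^L$ and $\sup_tx(t)=\infty$. Then at some rational time, after a hidden rotation taken from a fixed countable set, it has $r\neq0$ and $|\lambda|<\delta$. Its base at that time is admissible, has $r>0$, and satisfies $\rho\to\infty$.*

*Proof.* Consider the arc from the last visit to $\rho=4\rho_0$ before the first visit to $20\rho_0$, and its initial part up to $\rho=5\rho_0$. Taking inner products of (3) with $X_f$ and $X_g$ gives
$$|\nabla\phi|\ge c\rho^{L-1}|E|-C\zeta^2|r|.$$
If $\rho^{L-1}|E|\ge\delta|r|$ throughout the initial part, then $|\nabla\phi|\ge c\sqrt\phi$ there. Its length would be at most $C\sqrt K$, whereas it is at least $c\rho_0$. So $r\ne0$ and $|\lambda|<\delta$ at some time, which by openness can be taken rational.

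Rotate so that $|\vartheta|<\frac14$ at that time. The functions $\phi$ and $D_l$ are regular and do not depend on $\lambda$ at $\zeta=0$. Hence the base is admissible. It cannot have $r\le0$, by Lemma 4(a) and Fact 2, because the original trajectory reaches $20\rho_0$ without going below $4\rho_0$. So Lemma 4(b) applies. The difference between the two values of $\zeta$ tends to zero, so the base is unbounded and has $\rho\to\infty$. ∎

In the remaining proofs, constants may depend on $\rho_0$ once it has been fixed.

### A.4 Proof of Theorem 1

Let $Z$ be the set of admissible points with $r>0$ and $\rho\to\infty$. On the window at scale $R$, Fact 1 gives
$$\int|\partial S|\,d\tau\le C\int|V|\,d\tau\le CR.$$
Every trajectory from $Z$ therefore spends time at least $cR^{L+2}$ in
$$\Sigma_R=\{R\le\rho\le2R,\ |\partial S|\le CR^{-L-1}\}.$$
The polynomial map $\partial S$ is nonzero, so its zero set is null. Hence $\mu(\Sigma_R)=o(R^{L+2})$, and Lemma 5 gives $\mu(Z)=0$.

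By Lemma 1, an unbounded trajectory has unbounded $|x|$. By Lemma 6, it visits $\pi^{-1}(Z)$ at a rational time, for one of countably many choices of signs, rotations and integers $K,\rho_0$. Submersions and finite-time flow maps pull null sets back to null sets. ∎

### A.5 Proof of Theorem 2

**Reduction to $\mathcal M$.** Negating the first row and second column of $W$ preserves the basic problem and the determinant. So assume $\sup x=\infty$ along the reference trajectory, and apply Lemma 6. Nearby initializations have nearby admissible bases. By Fact 2, a trajectory and its base have the same $D_l$ and the same limiting values of $\zeta$, $y$ and $\phi$. In particular $n_l^*$ exists, and it suffices to study bases.

We check that the reference base has $S>0$. On a balanced trajectory, the singular values of $W$ satisfy $|\dot\sigma_i|\le L\sqrt{2\phi}\,\sigma_i^{2-2/L}$ [3, Theorem 3]. Since $S=\det W/x$, the reference trajectory has $|d\ln S/d\hat t|\le C\zeta^L<\frac14$. Thus $S\ge ce^{-\hat t/4}$. Its base has the same value of $S$ up to $Ce^{-\hat t/2}$. So the base has $S>0$ eventually, and hence always, because it is balanced.

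**The scalar network.** The $s_l$ are now scalars. Suppose $|D_l|\le C\epsilon$, and let $n_l=O_le_2$. By (2), $|h|\le C(|s|+\epsilon)$ and
$$s_{l+1}^2-s_l^2=n_l^\top D_ln_l+O\big(\zeta^2(|s|^2+\epsilon^2)\big).\tag{11}$$
Where $s=0$ and $\chi=0$, the layers have rank one and their hidden directions are aligned. All four fields preserve this property, so $V(s)=0$ there. The last remainder in (6) therefore vanishes on that set, and
$$\frac{ds_l}{d\tau}=-\prod_{j\ne l}s_j+O\big(\zeta^2|s|^{L-1}+\zeta^{L+3}(|s|+\epsilon)\big).\tag{12}$$
By (10), $\rho^{L+2}\ge c(1+\tau)$, so $\int\zeta^{L+3}d\tau\le C$. Apply Grönwall's inequality to $\ln|s|$ if $L=2$, and to $|s|^{2-L}$ otherwise. As long as $|s|\ge\epsilon$, we obtain
$$|s|\ge ce^{-C\tau}\quad(L=2),\qquad |s|\ge c(1+\tau)^{-1/(L-2)}\quad(L\ge3).\tag{13}$$
In both cases $\zeta^{L+2}\le C|s|^{L-2}$. The error in (12) is therefore $O(\zeta|s|^{L-1})$.

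Let $T_\epsilon=\ln(1/\epsilon)$ for $L=2$ and $T_\epsilon=\epsilon^{-(L-2)/2}$ for $L\ge3$. Let $\tau_\infty=\int_0^\infty r\,dt$.

**Part (i).** Fix a large constant $C_1$. While $|s|^2\ge C_1\epsilon$, no $s_l$ can vanish, by (11). So $S>0$ and $r=fg/x+S\ge1/(2x)$. If this lasts forever, then $\tau_\infty=\infty$, since otherwise (10) would bound $x$ and keep $r$ away from zero. If it does not last forever, (13) gives $\tau_\infty\ge cT_\epsilon$. In both cases (10) yields $\liminf x\ge cT_\epsilon^{L/(L+2)}$.

**Part (ii).** Fix a small $\delta'>0$. By (10) and continuous dependence, there is $\tau_1$ such that, for all small $\epsilon$, we have $\zeta\le\delta'$ and $|n_l-n_l^*|\le\delta'$ whenever $\tau\ge\tau_1$. Here the sign of $n_l^*$ is chosen to match. Equation (11) gives
$$s_l^2=s_{l_*}^2+\epsilon\gamma_l+O\big(\delta'(s_{l_*}^2+\epsilon)\big).$$
So no $s_l$ with $l\ne l_*$ vanishes, and $|s|\ge c\sqrt\epsilon\ge\epsilon$ throughout. Let $\sigma=s_{l_*}\operatorname{sign}\prod_{l\ne l_*}s_l$. By (12),
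$$\frac{d\sigma}{d\tau}=-(1+O(\delta'))\prod_{l\ne l_*}\sqrt{\sigma^2+\epsilon\gamma_l}.$$
Since $\sigma$ is bounded, $\tau_\infty<\infty$. By Lemma 4 the flow converges to an exact solution, where $S=-1/x_\infty$. Thus $\sigma_\infty<0$, and
$$\tau_\infty-\tau_1=(1+O(\delta'))\int_{\sigma_\infty}^{\sigma(\tau_1)}\prod_{l\ne l_*}(\sigma^2+\epsilon\gamma_l)^{-1/2}\,d\sigma.\tag{14}$$

The upper endpoint tends to a positive constant as $\epsilon\to0$. For the lower endpoint, (14) gives $\tau_\infty\le CT_\epsilon$, so $x_\infty\le CT_\epsilon^{L/(L+2)}$. Hence
$$\sigma_\infty^2+\epsilon\ge cx_\infty^{-2/L}\ge cT_\epsilon^{-2/(L+2)}.$$

For $L\ge3$, it follows that $\sigma_\infty/\sqrt\epsilon\to-\infty$, and the integral in (14) is asymptotic to $JT_\epsilon$. For $L=2$, we get $c(\ln\frac1\epsilon)^{-1/4}\le|\sigma_\infty|\le C$, and the integral is asymptotic to $\ln\frac1\epsilon$. Finally, (10) gives $x_\infty\sim((L+2)\tau_\infty)^{L/(L+2)}$. Let $\epsilon\to0$ and then $\delta'\to0$. ∎

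### A.6 Proof of Theorem 3

Using the sign symmetries, assume $z,z'>0$ and $b\le0$. Take $K=b^2+2$. Note that $1<\kappa<3$ and $\kappa(L-2)=L+2$.

**The set $U$.** Consider the *funnel* $\{|s|\le\delta_0\rho^{-\kappa}\}$ in $\mathcal M$. In it, $r=fg\zeta^L+S-b>0$ and $V(\rho)$ is comparable to $\zeta^{L+1}$. By (5) and (6),
$$\Big|\frac{d(\vartheta,\chi)}{d\rho}\Big|\le C\rho^{-2},\qquad \Big|\frac{ds}{d\rho}\Big|\le C\big(\delta_0^{L-1}\rho^{-\kappa-1}+\delta_0\rho^{-\kappa-2}+\rho^{-4}\big).$$
Choose $\delta_0$ small and then $\rho_0$ large. The second bound is then less than $\kappa\delta_0\rho^{-\kappa-1}$, so the funnel is invariant in backward time.

Let $U_0$ be the interior of the part of the funnel with $4\rho_0<\rho<5\rho_0$ and $|\vartheta|,|\chi|<\frac14$. Its points are admissible, and $r>0$ on its closure. Let $U$ consist of the points with base in $U_0$ and $|\lambda-\bar\lambda|$ less than a small constant. The coordinates are nondegenerate on the closure of $U$, and $\pi$ is a submersion. Hence $\operatorname{vol}(U\cap\pi^{-1}Z)$ is comparable to $\mu(Z)$, uniformly over measurable $Z\subset U_0$.

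By Theorem 1 and Lemma 4, almost every trajectory from $U$ converges to an exact solution. Let $Z_R\subset U_0$ be the set of points whose trajectory reaches $\rho=R$. Since $\rho$ never drops by more than 1 and $x=\rho^L$, it suffices to show that $\mu(Z_R)$ is comparable to $R^{-\kappa L}$. Put $A=R^{-\kappa L}$ and $T=R^{L+2}$, so that $A^{1-2/L}=1/T$.

**Lower bound.** Let $\Sigma$ be the part of the funnel with $R\le\rho\le2R$ and $|\vartheta|,|\chi|<\frac18$. Then $\mu(\Sigma)\ge cTA$. Every backward orbit from $\Sigma$ crosses $U_0$ within $\tau$-time $CT$, and spends time at least 1 there. By the Jacobian bound,
$$cTA\le\mu(\Sigma)\le\int_0^{CT}\mu(\Phi_\tau Z_R)\,d\tau\le CT\mu(Z_R).$$

**Upper bound.** Take a trajectory from $Z_{2R}$, and divide its window into three equal parts. By (7) and $\kappa<3$, throughout the window
$$\frac{dS}{d\tau}\le-\tfrac12|\partial S|^2+CR^{-2L-10}\le-\tfrac12|\partial S|^2+CA^{2-2/L}.\tag{15}$$
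Also $|\partial S|\ge|S|^{1-1/L}$, as one sees by omitting the smallest factor of $S$.

Suppose $|S|\ge C_1A$ somewhere in the middle part, for a large constant $C_1$. Then $dS/d\tau\le-\frac14|S|^{2-2/L}$. This inequality persists forward in time if $S<0$, and backward if $S>0$. It forces $|S|$ to blow up within time $CC_1^{-(1-2/L)}T$, which is impossible for large $C_1$.

So $|S|\le C_1A$ on the middle part. Integrating (15) over that part gives $\int|\partial S|^2d\tau\le CA$. The trajectory therefore spends time at least $cT$ in
$$\Sigma'=\{R\le\rho\le2R,\ |\partial S|\le CA^{1-1/L}\}.$$

The set $\{s\in\mathbb R^L:|\partial S|\le1\}$ has finite volume. Indeed, suppose a dyadic box $\{2^{i_l}\le|s_l|<2^{i_l+1}\text{ for all }l\}$ with $\sum i_l=-j$ meets it. Then $i_l\ge-j$ for every $l$. Hence $j\ge0$, and there are $O((1+j)^L)$ such boxes, each of volume $O(2^{-j})$.

Since $\partial S$ is homogeneous of degree $L-1$, scaling gives $\mu(\Sigma')\le CTA$. Lemma 5 now yields $\mu(Z_{2R})\le CA$. ∎
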